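# Automata for Arbitrary Linear-Time Properties on Possibilistic Kripke Structures of Bounded Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A possibilistic Kripke structure assigns a possibility to every linear-time property, but the automata method of Li and Li treats only regular ones. We study how far this method extends when the structures have at most $n$ states. On such structures every property, even a non-Borel one, reduces to reachability in the product with one deterministic automaton. For a fixed set $AP$ of at least three atomic propositions, the worst-case number of automaton states is shown to be
$$2^{2^{(1-2^{-|AP|}+o(1))n^2}}.$$
The lower bound holds for nondeterministic Büchi automata and is attained by a single cylinder. For one or two propositions the same lower bound holds, and the upper bound is proved with the constant $7/8$. An equivalent $\omega$-regular property still exists if the minimum is replaced by any t-norm. Among continuous t-norms, only the minimum allows a size bound independent of the property.

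**Index Terms.** Possibilistic Kripke structure, possibility measure, model checking, linear-time property, state complexity.

## I. Introduction

Finite automata have been the main tool of linear-time model checking since the work of Vardi and Wolper [1]. The property is given by an automaton, and verification becomes a graph problem in the product of this automaton with the system. For Markov chains a similar method computes the probability of an $\omega$-regular property [2].

Possibility measures [3] describe uncertainty that is ordinal rather than additive. Li and Li [4] introduced possibilistic Kripke structures and expressed the possibility of an $\omega$-regular property by repeated reachability in a product. Li [5] extended the method to fuzzy regular properties. It is also observed in [4] that *every* set of paths has a possibility, in contrast with the probabilistic case. This suggests asking whether the product method can reach all these properties once the size of the system is bounded, and how large the automaton must then be.

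The closest earlier work that we know is by Dimitrova, Finkbeiner and Torfah [6]. They approximate an arbitrary property by an automaton that is exact on lassos of size $n$, and their property-independent bounds are singly exponential. The corresponding notion for finite words is automaticity [7]. Here the automaton must be exact on all *systems* with $n$ states, and we know of no earlier bounds for this problem.

In this paper, an elementary argument first shows that such an automaton always exists, and that reachability suffices as its acceptance condition. The main result, Theorem 8, is that its worst-case size is doubly exponential in $n^2$. For $|AP|\ge3$ we determine the constant in the top exponent, which is $1-2^{-|AP|}$. The upper bound requires an asymptotically sharp exponent for the number of trace sets of $n$-state structures, because counting graphs gives only the constant $1$. The lower bound comes from a word of doubly exponential length, every deviation from which is detected by some $n$-state structure.

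Several ingredients have predecessors. Domaratzki, Kisman and Shallit [8] bounded the number of languages of $n$-state nondeterministic automata over $k$ letters, with lower and upper exponents about $(k-1)n^2$ and $kn^2$. Testing a single transition by means of shifts is in the spirit of their lower bound. Describing a counter by its local errors goes back to Meyer and Stockmeyer [9]. The greedy step in our counting argument resembles the method of Kleitman and Winston [10].

Section II gives the definitions. Section III proves the upper bound and Section IV the lower bound. Section V treats other compositions and probability measure. An example and conclusions follow in Sections VI and VII.

## II. Possibility measure and equivalence of properties

### A. Possibilistic Kripke structure

Throughout, $AP$ is finite and nonempty, $\Sigma=2^{AP}$, and logarithms have base 2. Constants in $O(\cdot)$ are absolute. A *linear-time (LT) property* is any subset of $\Sigma^\omega$.

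**Definition 1** ([4]). A finite *possibilistic Kripke structure* $M=(S,P,I,AP,L)$ has a finite state set $S$, a labeling $L:S\to\Sigma$, and maps $P:S\times S\to[0,1]$ and $I:S\to[0,1]$. It is required that $\max_sI(s)=1$ and that $\max_tP(s,t)=1$ for each $s$. The possibility of an LT property $\Phi$ is
$$Po^M(\Phi)=\bigvee\Big\{I(s_0)\wedge\bigwedge_{i\ge0}P(s_i,s_{i+1})\ \Big|\ L(s_0)L(s_1)\cdots\in\Phi\Big\}.$$

We call $M$ *crisp* if $P$ and $I$ take only the values 0 and 1. A crisp structure is thus a labeled digraph with a nonempty set $I$ of initial states, in which every state has a successor. We write $Post(x)$ and $Pre(x)$ for the successors and predecessors of $x$.

The *trace set* of a crisp structure consists of the label sequences of its infinite paths from $I$. By König's lemma, a word belongs to it if and only if all its prefixes label finite paths from $I$. Let $\mathcal T_n$ be the family of trace sets of crisp structures with at most $n$ states.

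### B. Equivalence on structures of bounded size

**Definition 2.** Two LT properties are *$n$-equivalent*, written $\Phi\equiv_n\Psi$, if $Po^M(\Phi)=Po^M(\Psi)$ for every $M$ with at most $n$ states.

**Lemma 1.** *$\Phi\equiv_n\Psi$ if and only if $\Phi$ and $\Psi$ intersect the same members of $\mathcal T_n$.*

*Proof.* In a crisp structure, the possibility of $\Phi$ is 1 if the trace set meets $\Phi$ and is 0 otherwise. This gives necessity.

For general $M$ and $0<\lambda\le1$, keep the transitions and initial states of possibility at least $\lambda$. The result is a crisp structure $M_\lambda$. Only finitely many values occur in $M$, so $Po^M(\Phi)\ge\lambda$ if and only if the trace set of $M_\lambda$ meets $\Phi$. This gives sufficiency. ∎

For a complete nondeterministic Büchi automaton (NBA) $\mathcal A$ with accepting set $F$, the product construction of [4] gives
$$Po^M(L_\omega(\mathcal A))=Po^{M\otimes\mathcal A}(\square\lozenge(S\times F)).$$
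A *reachability automaton* is a complete deterministic Büchi automaton whose accepting states are absorbing. For such an automaton, $\square\lozenge$ can be replaced by $\lozenge$.

**Definition 3.** Let $\beta_n$ be the least $q$ such that every LT property over $AP$ is $n$-equivalent to the language of an NBA with at most $q$ states. Define $\rho_n$ in the same way with reachability automata.

Clearly $\beta_n\le\rho_n$.

## III. Reduction of linear-time properties to reachability possibility

### A. Existence of the automaton

**Proposition 2.** *$\rho_n\le2^{n|\mathcal T_n|}$.*

*Proof.* Given $\Phi$, let $\Psi$ be the complement of the union of all $\Lambda\in\mathcal T_n$ disjoint from $\Phi$. Then $\Phi\subseteq\Psi$, and every member of $\mathcal T_n$ that misses $\Phi$ also misses $\Psi$. By Lemma 1, $\Phi\equiv_n\Psi$.

For each such $\Lambda$, take a structure generating it and form its subset automaton. This automaton starts in $I$ and moves from $X$ to $Post(X\cap L^{-1}(a))$ on the letter $a$. It has at most $2^n$ states, and it reaches the absorbing state $\emptyset$ exactly on the words outside $\Lambda$. The product of these automata, with $(\emptyset,\dots,\emptyset)$ accepting, recognizes $\Psi$. ∎

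### B. The number of trace sets

Counting structures gives
$$\log|\mathcal T_n|\le n^2+n+n|AP|.\tag{1}$$
For a fixed alphabet, the leading constant can be lowered.

**Theorem 3.** *Let $k$ be an integer with $\max(8,|\Sigma|)\le k\le\sqrt n$. Then*
$$\log|\mathcal T_n|\le\Big(1-\frac1k\Big)n^2+O(n^{3/2}\log n).$$

The idea is that a graph with as many edges as its trace set permits can be compressed in two ways. Either its adjacency matrix contains large, almost empty squares, or its rows and columns have short descriptions.

*Proof.* By adding unreachable states, we may assume that all structures have exactly $n$ states and that $3$ divides $n$. This changes the bound by $O(n)$. Fix $L$ and $I$, at a cost of $O(n\log n)$ bits, and put $S_d=L^{-1}(d)$. For each trace set obtainable with $L$ and $I$, choose a graph generating it with as many edges as possible. We encode these graphs.

*Step 1: maximal graphs.* For every letter $d$ and all states $x,y$, the following hold.

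(a) $S_d\setminus Pre(y)$ is a union of sets of the form $Post(x')\cap S_d$ or $I\cap S_d$.

(b) $S_d\setminus Post(x)$ is a union of sets of the form $Pre(y')\cap S_d$.

Suppose that (a) fails. Then there is $z\in S_d\setminus Pre(y)$ such that every listed set containing $z$ meets $Pre(y)$. Add the edge $z\to y$, and consider its first use on a finite path from $I$. This occurrence of $z$ is either initial or preceded by an old edge $x'\to z$. It can be replaced by a state of $S_d\cap Pre(y)$ that lies in $I$ or in $Post(x')$, respectively. The replacement removes one use of the new edge and preserves the labels. By induction no new trace arises, which contradicts maximality.

Suppose that (b) fails. Then there is $z\in S_d\setminus Post(x)$ such that $Pre(y')\cap S_d$ meets $Post(x)$ for every $y'\in Post(z)$. Add $x\to z$. Extend any finite path by an old edge, so that the last use of $x\to z$ is followed by an old edge $z\to y'$. This occurrence of $z$ can be replaced by a state of $Post(x)\cap S_d\cap Pre(y')$, and the same contradiction follows.

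*Step 2: short descriptions.* Let $D\subseteq S_d$. Define $b(D)$ as the largest $b$ for which there are $X\subseteq S$ and $C\subseteq D$, both of size $b$, such that every $x\in X$ has at most $\sqrt n$ successors in $C$. Define $b'(D)$ in the same way with predecessors in place of successors.

We claim that, once all edges entering $D$ are known, each set $Pre(y)\cap D$ can be described with
$$b(D)+O\big((1+|D|/\sqrt n)\log n\big)\tag{2}$$
bits.

Put $U=D\setminus Pre(y)$. Start with $U_0=I\cap D$ if this set is contained in $U$, and with $U_0=\emptyset$ otherwise. As long as some set $Post(x)\cap D\subseteq U$ has more than $\sqrt n$ elements outside $U_0$, add it to $U_0$. Record the initial choice and the at most $|D|/\sqrt n$ chosen states.

The decoder can now compute $C=D\setminus U_0$ and the set $X$ of all states with at most $\sqrt n$ successors in $C$. By (a), $U$ is the union of $U_0$ and some sets $Post(x)\cap D$ with $x\in X$. So $U$ is specified by a subset of $X$, and it is also specified by a subset of $C$. Since $\min(|X|,|C|)\le b(D)$, the claim follows.

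By (b), the claim also holds with all edges reversed and with $b'(D)$ in place of $b(D)$.

*Step 3: four encodings.* Cut each class $S_d$ into parts of size $n/3$ and a smaller remainder. Let $D_1,\dots,D_p$ be all the parts, so that $p\le k+3$. Write $n_i=|D_i|$, $b_i=b(D_i)$ and $b_i'=b'(D_i)$. Let $X_i'\subseteq S$ and $C_i'\subseteq D_i$ witness $b_i'$.

First list the sets $X'_i$ and $C'_i$ and all edges from $C_i'$ to $X_i'$. Since $\sum_i b_i'\le n$, this takes $O(n^{3/2}\log n)$ bits. Then, for $j=1,\dots,p$ in turn, describe $Pre(y)\cap D_i$ for every $y\in D_j$ and every $i$, as follows.

- If $y\in X_i'$, give the remaining $n_i-b_i'$ bits.
- If $y\notin X_i'$ and $i<j$, use (2). The edges entering $D_i$ are already known.
- Otherwise give all $n_i$ bits.

The error terms in (2) add up to $O(n^{3/2}\log n)$. Apart from this overhead, the encoding is shorter than $n^2$ bits by
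$$\sum_i b_i'^2+\sum_i(n_i-b_i)\,\big|(D_{i+1}\cup\dots\cup D_p)\setminus X_i'\big|.$$
A second encoding takes the parts in the opposite order. The average saving of these two encodings is at least
$$\sum_i\Big(b_i'^2+\tfrac12(n_i-b_i)(n-n_i-b_i')\Big).$$
Reversing the edges gives two more encodings, for which $b_i$ and $b_i'$ change places. We use the best of the four.

*Step 4: the saving.* For one part, put
$$x=n_i/n,\qquad \delta=(n_i-b_i)/n,\qquad \delta'=(n_i-b_i')/n,\qquad s=\delta+\delta'\ge0.$$
Its contribution to the average of the four savings, divided by $n^2$, is at least
$$\begin{aligned}
&\tfrac12(x-\delta)^2+\tfrac12(x-\delta')^2+\tfrac14\delta(1-2x+\delta')+\tfrac14\delta'(1-2x+\delta)\\
&\quad=x^2-\tfrac32s\big(x-\tfrac16\big)+\tfrac12(\delta^2+\delta\delta'+\delta'^2)\\
&\quad\ge x^2-\tfrac32s\big(x-\tfrac16\big)+\tfrac38s^2\\
&\quad\ge f(x):=x^2-\tfrac32\max\big(0,x-\tfrac16\big)^2 .
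\end{aligned}$$
We have $f(1/3)=5/72$. Moreover,
$$f(x)\ge2\lambda x-\lambda^2\qquad(0\le x\le\tfrac13,\ 0\le\lambda\le\tfrac18).\tag{3}$$
This is clear for $x\le1/6$. For $1/6\le x\le1/3$ we have $x-\frac16\le\frac45(x-\lambda)$, and hence $\frac32(x-\frac16)^2\le(x-\lambda)^2$.

Suppose that $j$ parts have size $n/3$. Allowing empty ones, there are $k$ remainders, of total size $(1-j/3)n$. Apply (3) to them with $\lambda=(1-j/3)/k$. The total saving, divided by $n^2$, is then at least
$$\frac{5j}{72}+\frac{(1-j/3)^2}{k}.$$
For $j=0$ this equals $1/k$. For $j=1$ it equals $\frac5{72}+\frac4{9k}$, which is at least $1/k$ because $k\ge8$. For $j\ge2$ it exceeds $1/8$. Thus at least $n^2/k$ bits are saved in every case. ∎

## IV. A cylinder that requires doubly exponential automata

In this section, $\Sigma_0=\{0,\dots,k-1\}$ is any set of $k\ge2$ letters of $\Sigma$. We construct a long word $w\in\Sigma_0^*$ and consider the property $w\Sigma^\omega$.

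### A. Predictors

It is convenient to work with nondeterministic finite automata (NFAs) over $\Sigma_0$ that may have $\varepsilon$-transitions. The *weight* of an NFA is the number of pairs $(p,a)$ such that some transition labeled by the letter $a$ enters the state $p$.

**Definition 4.** Let $ua$ be a prefix of $w$, where $a$ is a letter. A *predictor* for $ua$ is an NFA such that

1. it accepts $u$;
2. every proper prefix of $w$ that it accepts is followed in $w$ by $a$;
3. it has no run, accepting or not, on the whole of $w$.

**Lemma 4.** *Suppose that every nonempty prefix of $w$ has a predictor of weight at most $n-k$. If $\Psi\equiv_nw\Sigma^\omega$, then $\Psi\cap\Sigma_0^\omega$ is nonempty and all its words begin with $w$.*

*Proof.* The set $\Sigma_0^\omega$ is the trace set of a $k$-state structure, and it meets $w\Sigma^\omega$. By Lemma 1 it meets $\Psi$.

Let $\tau\in\Sigma_0^\omega$ not begin with $w$. Write $\tau=ub\tau'$, where $ua$ is a prefix of $w$ and $b\ne a$. To a predictor for $ua$, add a new state with loops on all $k$ letters, and add $b$-transitions to it from the accepting states. The resulting automaton has weight at most $n$ and has an infinite run on $\tau$. By conditions 2 and 3, it has no run on $w$.

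Now form a labeled graph on the pairs $(p,a)$ counted by the weight, giving $(p,a)$ the label $a$. There is an edge from $(p,a)$ to $(p',a')$ if $p'$ can be reached from $p$ by $\varepsilon$-transitions followed by an $a'$-transition. The initial pairs are obtained in the same way from the initial state. Delete the pairs from which there is no infinite path.

We obtain a crisp structure with at most $n$ states. Its trace set contains $\tau$ and misses $w\Sigma^\omega$. By Lemma 1, $\tau\notin\Psi$. ∎

### B. The word $w$

Fix $m\ge1$ and write $\bar d=d+1\bmod k$. Let $E=\{e_1,\dots,e_N\}$ be the set of all pairs $((c,i),(d,j))$ with distinct $c,d\in\Sigma_0$ and $1\le i,j\le m$. Thus $N=k(k-1)m^2$. The *probe* of such a pair is the word
$$c^{\,i}\;d^{\,m+2-j}\;\bar d^{\,m+2}\;d.\tag{4}$$
Let $Y_0,\dots,Y_{K-1}$ be all subsets of $E$ of size $N/2$, and put $T=K2^K$. Note that $K\ge2$ and $K\ge2^N/(N+1)$.

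The word $w$ lists the values of a counter with $K$ binary digits, and $Y_p$ serves as the name of digit $p$. For $0\le t<T$, write $t=RK+p$ with $0\le p<K$, and call $R$ the *round* of $t$. The *tag* $g_t$ consists of four bits:

1. whether $R=0$;
2. the parity of $R$;
3. digit $p$ of $R$, where digit 0 is the least significant;
4. whether digits $0,\dots,p-1$ of $R$ all equal 1.

The *block* $B_t$ consists of *cells* numbered $h=0,\dots,N+1$. Cell 0 has type *open* and cell $N+1$ has type *close*. Any other cell $h$ has type *in* if $e_h\in Y_p$, and type *out* otherwise.

Cell $h$ is a header followed by the probe of $e_h$, where $e_0=e_{N+1}=e_1$. The header is a binary word of fixed length $\ell=O(\log N)$. It begins with 1 and then gives $g_t$, the type and $h$ in fixed positions. Since the header determines the probe, the cells form a prefix code.

Finally, let $B_T$ be the single letter $0$, and put
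$$w=B_0B_1\cdots B_T .$$

**Lemma 5.** *For $K<t\le T$, the word $B_t$ is determined by $p=t\bmod K$, $g_{t-1}$ and $g_{t-K}$.*

*Proof.* We have $t=T$ exactly when $p=0$ and the last two bits of $g_{t-1}$ are 1. Suppose that $t<T$. The first two bits of $g_t$ follow from $g_{t-1}$ and $p$. The third is the sum modulo 2 of the last two bits of $g_{t-K}$. The fourth is 1 if $p=0$, and otherwise it is the conjunction of the last two bits of $g_{t-1}$. Finally, $p$ and $g_t$ determine $B_t$. ∎

### C. Construction of the predictors

We use two components, each with an entry state and an exit state. Both require the first letter of a header to be 1.

The component $\mathrm{Skip}(\theta)$ reads one cell whose header satisfies $\theta$, where $\theta$ prescribes some of the header bits. After the header it deterministically reads any word of the form $c^+d^+\bar d^+d$ with $c\ne d$. Its weight is at most $2\ell+4k$.

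For $Y\subseteq E$, the component $\mathrm{Test}(Y)$ first reads a header of type *in*. It also has states $(c,i)$ for $c\in\Sigma_0$ and $1\le i\le m+1$, and states $x_d$ for $d\in\Sigma_0$. Their transitions are as follows.

- After the header, the letter $c$ leads to $(c,1)$.
- For $i\le m$, the letter $c$ leads from $(c,i)$ to $(c,i+1)$.
- For $((c,i),(d,j))\in Y$, the letter $d$ leads from $(c,i)$ to $(d,j)$.
- The letter $\bar d$ leads from $(d,m+1)$ to $x_d$, and from $x_d$ to itself.
- The letter $d$ leads from $x_d$ to the exit.

The weight is at most $km+3k+2\ell$.

Consider a run of $\mathrm{Test}(Y)$ on the probe (4). After $c^i$ it is in $(c,i)$. On the first $d$ it moves to some $(d,j')$ with $((c,i),(d,j'))\in Y$. If it survives $d^{m+2-j}$, it is then in $(d,j'+m+1-j)$. So it can enter $x_d$ exactly when $j'=j$. Its only other option is to enter a state $(\bar d,j'')$, and then it dies on the remaining $m+1$ letters $\bar d$. Hence a run survives the probe of $e$ if and only if $e\in Y$, and it reaches the exit exactly at the end of the probe.

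Below, an arrow or loop labeled by a component denotes a fresh copy of it, attached by $\varepsilon$-transitions. On $w$, an automaton built from such arrows visits its named states only at cell boundaries. It cannot read the final letter $0$.

**Proposition 6.** *Every nonempty prefix of $w$ has a predictor of weight at most $km+O(k+\log m)$.*

*Proof.* Let the prefix be $ua$.

*Case 1: $a$ lies in the probe of a cell numbered $h$.* Let $x$ be the part of that probe preceding $a$. It consists of at most three maximal runs of equal letters. The predictor skips any number of cells, reads a header with number $h$, and then reads $x$. In reading $x$ it uses a loop $c^+$ for each run except the last, and it counts the last run exactly.

All cells numbered $h$ have the same probe. In each of them, this pattern can end only just after $x$, where the next letter is $a$. No run continues past that point. So this is a predictor, of weight at most $m+O(k+\ell)$.

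*Case 2: $a$ lies in a header of $B_t$, or $t=T$ and $a$ is the last letter.* We first construct a *locator* for $t$. This is an NFA that accepts $B_0\cdots B_{t-1}$, and such that every prefix of $w$ that it accepts has the form $B_0\cdots B_{t'-1}$ with $B_{t'}=B_t$.

For $t=0$, the locator is a single accepting state. For $t\ge1$, put $Y=Y_{(t-1)\bmod K}$. The locator has an initial state $W$ with a loop that skips any cell, an accepting state $F$, and a state $Z$ with the two loops $\mathrm{Skip}(\mathit{out})$ and $\mathrm{Test}(Y)$. These two loops can read cells $1,\dots,N$ of $B_s$ if and only if $Y_{s\bmod K}\subseteq Y$. The two sets have equal size, so this means
$$s\equiv t-1\pmod K.\tag{5}$$

For $1\le t\le K$, add the arrows
$$W\xrightarrow{\mathrm{Skip}(\mathit{open},\,g_{t-1})}Z\xrightarrow{\mathrm{Skip}(\mathit{close})}F.$$
The tag forces round 0, and (5) then forces $s=t-1$.

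For $t>K$, put $g=g_{t-1}$, $g'=g_{t-K-1}$ and $g''=g_{t-K}$. The parity bits of $g$ and $g'$ differ. Add the arrows
$$W\xrightarrow{\mathrm{Skip}(\mathit{open},\,g')}Z\xrightarrow{\mathrm{Skip}(\mathit{close},\,g')}U_0\xrightarrow{\mathrm{Skip}(\mathit{open},\,g'')}U_1,$$
$$U_1\xrightarrow{\ \varepsilon\ }U_2\xrightarrow{\mathrm{Skip}(\mathit{open},\,g)}Z\xrightarrow{\mathrm{Skip}(\mathit{close},\,g)}F.$$
The state $U_1$ has a loop skipping cells with the parity bit of $g'$, and $U_2$ has a loop skipping cells with the parity bit of $g$. Both lines use the same state $Z$, so there is only one copy of $\mathrm{Test}(Y)$.

A run enters and leaves $Z$ within one block, and all cells of that block carry the same tag. Since $g\ne g'$, the arrow by which it enters determines the arrow by which it leaves. An accepting run therefore does the following, in order:

1. it checks a block $B_s$ with tag $g'$;
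2. it verifies that $g_{s+1}=g''$;
3. it checks a later block $B_{s'}$ with tag $g$, and stops at its end.

The loops at $U_1$ and $U_2$ force $s'$ to lie in the round immediately after that of $s$. Both $s$ and $s'$ satisfy (5), so $s'=s+K$. For $t'=s'+1$ we obtain
$$t'>K,\qquad t'\equiv t\pmod K,\qquad g_{t'-1}=g_{t-1},\qquad g_{t'-K}=g_{t-K}.$$
Lemma 5 gives $B_{t'}=B_t$. Conversely, the choice $s=t-K-1$ gives an accepting run on $B_0\cdots B_{t-1}$, since $K\ge2$. This completes the locator.

If $t=T$, the locator is already a predictor. Otherwise, let $a$ lie in cell $h$, and let $x$ be the part of its header preceding $a$. If $h=0$, follow the locator by a chain that reads $x$. If $h\ge1$, first skip any number of cells whose type is not *close*, then skip a cell numbered $h-1$, and then read $x$.

On $w$, this last part runs only inside blocks equal to $B_t$, and it accepts only immediately before the position corresponding to $a$. So we have a predictor. It uses at most one Test, a bounded number of Skips and a chain of length at most $\ell$. Since $\ell=O(\log k+\log m)$, the weight bound follows. ∎

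### D. The size of the automata

**Theorem 7.** *For all sufficiently large $n$ and every integer $k$ with $2\le k\le\min(|\Sigma|,\sqrt n)$, there is a finite word $w$ with the following property. If an NBA with $q$ states recognizes a property $n$-equivalent to $w\Sigma^\omega$, then*
$$\log\log q\ge\Big(1-\frac1k\Big)n^2-O\big(n(k+\log n)\big).$$

*Proof.* By Proposition 6, we can choose $m\ge1$ with $km\ge n-O(k+\log n)$ so that all predictors have weight at most $n-k$. By Lemma 4, the NBA accepts a word of $\Sigma_0^\omega$, and this word begins with $w$.

Suppose that $q\le T$. An accepting run is then in the same state at the beginnings of two of $B_0,\dots,B_T$. Deleting the blocks between these two positions gives another accepted word of $\Sigma_0^\omega$. It starts with fewer than $T(N+2)$ cells, followed by $0$. The cells form a prefix code and all begin with 1, so this word does not begin with $w$. This contradicts Lemma 4.

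Thus $q>T\ge2^K$, and $\log\log q\ge N-\log(N+1)$. Finally, $N=(1-1/k)(km)^2$. ∎

**Theorem 8.** *Let $k=2^{|AP|}$. For all sufficiently large $n$,*
$$\Big(1-\frac1k\Big)n^2-O(n^{3/2})\ \le\ \log\log\beta_n\ \le\ \log\log\rho_n\ \le\ \Big(1-\frac1{\max(k,8)}\Big)n^2+O\big(n^{3/2}\log n+n|AP|\big).$$
*In particular, for fixed $|AP|\ge3$, both $\beta_n$ and $\rho_n$ equal $2^{2^{(1-1/k+o(1))n^2}}$.*

*Proof.* For the lower bound, apply Theorem 7 with $\min(k,\lfloor\sqrt n\rfloor)$ letters. For the upper bound, combine Proposition 2 with Theorem 3 if $k\le\sqrt n$, and with (1) otherwise. In the latter case $n^2/k\le n^{3/2}$. ∎

**Remark 9.** (1) By Proposition 2 and Theorems 3 and 7, $|\mathcal T_n|=2^{(1-1/k+o(1))n^2}$ for fixed $|AP|\ge3$.

(2) The lower bound uses only crisp structures. It therefore remains valid if the automaton has only to approximate each possibility with an error less than 1.

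(3) The deletion argument applies to every acceptance condition that depends only on the states visited infinitely often. Rabin, Streett and Muller automata obey the same lower bound.

## V. Other compositions and probability measure

Li and Li [4] propose replacing max-min composition by others, such as max-product. Let $*$ be a t-norm, that is, a commutative, associative and monotone operation on $[0,1]$ with unit 1. Write $x^r$ for its powers. Give a state sequence the value
$$\inf_t\ I(s_0)*P(s_0,s_1)*\cdots*P(s_{t-1},s_t),$$
and let $Po_*^M(\Phi)$ be the supremum of these values over the sequences with trace in $\Phi$.

Part (i) of the next theorem uses Dickson's lemma with infinite exponents, as is done for absorptive polynomials in [11].

**Theorem 10.** *Fix $AP$ and $n\ge2$.*

*(i) For every LT property $\Phi$ there is an $\omega$-regular property $\Psi$ such that $Po_*^M(\Phi)=Po_*^M(\Psi)$ for every t-norm $*$ and every $M$ with at most $n$ states.*

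*(ii) For a given t-norm, the number of NBA states needed for this equality is bounded independently of $\Phi$ if and only if there is $r\ge1$ with $x^{r+1}=x^r$ for all $x$. The only continuous t-norm with this property is the minimum.*

*Proof.* We may take $S=\{1,\dots,n\}$. For $\pi\in S^\omega$, let $v(\pi)\in(\mathbb N\cup\{\infty\})^{S\times S}$ count the uses of each transition.

(i) Suppose that $\pi$ and $\pi'$ have the same first state and that $v(\pi)\le v(\pi')$. The transitions of any prefix of $\pi$ then occur, with multiplicity, in some prefix of $\pi'$. Hence the value of $\pi$ is at least that of $\pi'$.

For each labeling $L$ and state $s$, let $U_{L,s}$ be the upward closure of the vectors $v(\pi)$ such that $\pi$ starts in $s$ and $L(\pi)\in\Phi$. By Dickson's lemma, an upward closed subset of a finite product of well-orders is generated by finitely many elements. So "$v(\pi)\in U_{L,s}$" is a finite Boolean combination of conditions saying that a transition occurs at least a given number of times, or infinitely often. It is therefore an $\omega$-regular condition on $\pi$.

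Let $\Psi$ consist of the words $\sigma$ such that $v(\pi)\in U_{L,s_0}$ for all $L$ and all $\pi=s_0s_1\cdots$ with $L(\pi)=\sigma$. The $\omega$-regular languages are closed under Boolean operations and letter-to-letter images [12], so $\Psi$ is $\omega$-regular. It contains $\Phi$. Every sequence with trace in $\Psi$ has value at most that of some sequence with trace in $\Phi$. Hence the two possibilities agree.

(ii) If $x^{r+1}=x^r$ for all $x$, the value of $\pi$ depends only on its first state and on $v(\pi)$ truncated at $r$. There are then only finitely many functions $M\mapsto Po_*^M(\Phi)$. By (i), each of them is realized by an NBA, which gives a uniform bound.

Otherwise, for every $r$ there is $x$ such that $x,x^2,\dots,x^r$ are distinct. Take two states labeled $0$ and $1$, with only state $0$ initial, and put
$$P(0,0)=x,\qquad P(0,1)=P(1,1)=1,\qquad P(1,0)=0.$$
The property $\{0^{j+1}1^\omega\}$ has possibility $x^j$. So there are infinitely many inequivalent properties, but only finitely many NBAs of any given size.

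Finally, let $*$ be continuous with $x^{r+1}=x^r$ for all $x$. Then $x\mapsto x^r$ maps $[0,1]$ onto itself, and all its values are idempotent. For $x\le y$ we obtain $x=x*x\le x*y\le x$, so $*$ is the minimum. ∎

**Remark 11.** For probability measure even part (i) fails. Take the two-state Markov chain that tosses a fair coin. The words that are binary expansions of numbers at most $x$ form a safety property of probability $x$. Only countably many values of $x$ are probabilities of $\omega$-regular properties.

## VI. An illustrative example

Suppose that a patient is recorded each day as well (letter 0) or unwell (letter 1). Let $\Phi$ say that the proportion of unwell days tends to $1/3$. Let $\Psi$ say that each of the factors $00$, $01$ and $10$ occurs. The property $\Psi$ is recognized by a reachability automaton.

A crisp structure with at most two states has a trace in $\Phi$ exactly when both labels occur and the transitions $0\to0$, $0\to1$ and $1\to0$ are all present. The same holds for $\Psi$, so $\Phi\equiv_2\Psi$ by Lemma 1. For example, if the states are labeled 0 and 1 and
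$$P=\begin{pmatrix}1&0.4\\0.7&1\end{pmatrix},$$
then both properties have possibility $1\wedge0.4\wedge0.7=0.4$.

Three states can separate them. Take a path labeled $0,1,0$, with its first state initial and with loops on its first and last states. Here $\Psi$ has possibility 1 and $\Phi$ has possibility 0. A different automaton is therefore needed for $n=3$, and Proposition 2 provides one.

## VII. Conclusions

On possibilistic Kripke structures with at most $n$ states, every linear-time property can be checked by reachability in a product with one automaton. The worst-case size of this automaton is doubly exponential in $n^2$. For at least three atomic propositions, the constant in the top exponent is $1-2^{-|AP|}$, and neither nondeterminism nor repeated reachability lowers it.

Two questions remain open.

- For one and two atomic propositions we have only placed the constant in $[1/2,7/8]$ and $[3/4,7/8]$, respectively. Extending Theorem 3 to $k=2$ and $k=4$ would determine it.
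- The lower bound uses structures with quadratically many transitions. The optimal size for structures of bounded out-degree is not determined here.
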